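# A ONE-CASE CONVERGENCE PROOF FOR THE ALTERNATING BASIS ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short, self-contained proof of the theorem of Barr, Glover and Klingman that their alternating basis algorithm solves an assignment problem, or detects its infeasibility, in finitely many pivots under any choice of dual infeasible entering arcs. The proof rests on the fact that the exchange rule never refers to the root of the basis tree. Each origin node, taken as the root, gives the tree a cost. A pivot raises none of these costs, and it lowers the one belonging to the origin of the entering arc. One degree count yields both this fact and the preservation of the basis structure. Degenerate pivots need no separate treatment, and no auxiliary perturbed problem is used.

## 1. INTRODUCTION

Every feasible basis of an $n\times n$ assignment problem has $n-1$ arcs with zero flow, so the objective value alone cannot show that a simplex method makes progress. Barr, Glover and Klingman [6] met this difficulty with the alternating basis (AB) algorithm, a close relative of Cunningham's independently developed network simplex method [10]. They proved it finite for every entering rule.

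Two kinds of proof are known. The first [1, 6, 7, 10] separates degenerate from nondegenerate pivots and follows the node potentials through a run of degenerate ones. The second [2, 12] identifies the method with a lexicographic or perturbed simplex method.

The aim here is to prove the same theorem with less. The idea is to evaluate the basis from every origin node, instead of from the designated root only. A pivot that gains nothing when seen from the designated root always gains when seen from the origin of the entering arc. The resulting proof differs from the earlier ones in that (1) all pivots are treated alike, with no classification of entering arcs; (2) neither flows around the pivot cycle nor changes in node potentials are computed; and (3) no correspondence with the bases of a second problem has to be established.

Sections 2 and 3 contain the whole proof and use no result from the references. Section 4 draws some consequences, including the monotonicity of potentials found in [6]. Section 5 compares the proofs and credits the ingredients.

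## 2. BACKGROUND MATERIAL

Let $I$ be a set of $n$ origin nodes, $J$ a set of $n$ destination nodes, and $A\subseteq I\times J$ a set of arcs with real costs $c_{ij}$. The assignment problem is:

$$\text{Minimize}\quad \sum_{(i,j)\in A}c_{ij}x_{ij}$$

subject to:

$$\sum_{j:(i,j)\in A}x_{ij}=1\quad(i\in I),\qquad \sum_{i:(i,j)\in A}x_{ij}=1\quad(j\in J),\qquad x\ge 0 .$$

As in [6], each pair outside $A$ is an *artificial* arc with a large cost $M$. It suffices to take $M>(2n-1)C$, where $C\ge0$ bounds $|c_{ij}|$ on $A$.

For a set $S$ of arcs, write $c(S)$ for its total cost and $d_S(v)$ for the number of its arcs at node $v$. Call $S$ an *assignment* if $d_S(v)=1$ for every node $v$.

A *basis* is a spanning tree $T$ on $I\cup J$, possibly containing artificial arcs. Its *basic solution* is the unique flow on $T$ that satisfies the supply and demand equations. Once a root is chosen, every other node has a *predecessor*, namely its neighbor on the path to the root. A tree arc is an *O-D link* if its origin is the predecessor of its destination, and a *D-O link* otherwise.

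The *node potentials* $R_i$, $K_j$ of $T$ are obtained by giving the root the value zero and solving $R_i+K_j=c_{ij}$ outward along the tree. The *reduced costs* $\bar c_{ij}=c_{ij}-R_i-K_j$ therefore vanish on $T$. An arc is *dual infeasible* if $\bar c_{ij}<0$. Summing the definition of $\bar c$ over any set $S$ of arcs gives

$$c(S)=\bar c(S)+\sum_{i\in I}d_S(i)R_i+\sum_{j\in J}d_S(j)K_j. \tag{1}$$

## 3. ALTERNATING PATH BASES AND CHANGES OF ROOT

**Definition:** For a basis $T$ and any origin $r$, let $T_r$ be the set of O-D links of $T$ when it is rooted at $r$.

**Definition** [6]**:** A basis $T$ rooted at an origin $\rho$ is an *alternating path (AP) basis* if its basic solution is 1 on the O-D links and 0 on the D-O links.

Since the basic solution is unique, this says exactly that $T_\rho$ is an assignment. An AP basis always exists: take a path through all $2n$ nodes and root it at its origin end.

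**Remark:** For each origin $r$, the degrees of $T_r$ are determined by the degrees of the origins in $T$.

**Proof:** Each destination has exactly one arc in $T_r$, the arc to its predecessor. At an origin $i\ne r$, all tree arcs belong to $T_r$ except the arc to the predecessor of $i$. At $r$, all tree arcs belong to $T_r$. The respective degrees are thus $1$, $d_T(i)-1$ and $d_T(r)$. ∎

**The Alternating Basis (AB) Algorithm** [6]

1. Start from any AP basis $T$. Its root $\rho$ stays fixed.
2. While there is a dual infeasible arc, choose any such arc $(p,q)$. Let $(p,s)$ be the first arc on the path in $T$ from the origin $p$ to the destination $q$. Replace $T$ by
$$T'=T+(p,q)-(p,s).$$

The leaving arc lies on the unique cycle of $T+(p,q)$, so $T'$ is a spanning tree. Artificial arcs may be either admitted or ignored as candidates in step 2. The proof covers both conventions.

**Lemma:** Let a pivot on $(p,q)$ lead from $T$ to $T'$, and let $\bar c$ be the reduced costs of $T$. For every origin $r$:

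a) $T'_r$ and $T_r$ have the same degree at every node.

b) $c(T'_r)\le c(T_r)$, and the inequality is strict for $r=p$.

**Proof:** The pivot trades one arc at $p$ for another, so no origin changes its degree. The Remark gives a). By a) and (1),

$$c(T'_r)-c(T_r)=\bar c(T'_r)-\bar c(T_r)=\bar c(T'_r). \tag{2}$$

Every arc of $T'$ has reduced cost zero except $(p,q)$, whose reduced cost is negative. Hence (2) is at most zero. It is negative for $r=p$, because $T'_p$ contains every arc of $T'$ at $p$. ∎

The theorem of [6] now follows.

**Theorem:** From any AP basis, and for any choices of dual infeasible entering arcs, the AB algorithm visits only AP bases and stops after finitely many pivots, without perturbation or lexicographic rules. If the final assignment $T_\rho$ contains no artificial arc, it is optimal. Otherwise, with $M$ as in Section 2, the problem is infeasible.

**Proof:** By part a) of the Lemma with $r=\rho$, the set $T_\rho$ remains an assignment, so every basis visited is an AP basis. By part b), the number

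$$\Phi(T)=\sum_{r\in I}c(T_r)$$

falls at every pivot. No tree can therefore recur, and the algorithm stops.

At that point $\bar c_{ij}\ge0$ on $A$. Any feasible solution $x$ of the original problem has total flow $n$, and so

$$nC\;\ge\;\sum_{A}c_{ij}x_{ij}\;\ge\;\sum_{A}(R_i+K_j)x_{ij}\;=\;\sum_{i\in I}R_i+\sum_{j\in J}K_j\;=\;c(T_\rho).$$

If $T_\rho\subseteq A$, this shows that $T_\rho$ is optimal. Otherwise $c(T_\rho)\ge M-(n-1)C>nC$, and no feasible $x$ exists. ∎

For an illustration, let $T$ be the path O1–D1–O2–D2–O3–D3, rooted at O1. Suppose that $(3,1)$ is dual infeasible and enters, so that $(3,2)$ leaves. Table I shows that the assignment stays the same. The progress appears when the tree is rooted at O3.

**Table I. A degenerate pivot seen from each origin**

| Root $r$ | $T_r$ | $T'_r$ | Change in cost |
|---|---|---|---|
| O1 | (1,1), (2,2), (3,3) | (1,1), (2,2), (3,3) | $0$ |
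| O2 | (2,1), (2,2), (3,3) | (2,1), (2,2), (3,3) | $0$ |
| O3 | (2,1), (3,2), (3,3) | (3,1), (2,2), (3,3) | $\bar c_{31}<0$ |

## 4. COMPUTATIONAL CONSIDERATIONS

The other roots serve only the analysis, and the algorithm never computes $\Phi$. The following consequences are not needed for the Theorem. Write $\delta=-\bar c_{pq}>0$. By (2), a pivot lowers $c(T_r)$ by $\delta$ if $(p,q)\in T'_r$ and leaves it unchanged otherwise.

a) *Each exchange is an ordinary simplex pivot.* The basic solutions $x$ and $x'$ of $T$ and $T'$ are both nonnegative. Their difference is supported on the cycle of $T+(p,q)$, where it alternates between $\theta$ and $-\theta$, with $\theta=x'_{pq}\ge0$. The arc $(p,s)$ is adjacent to $(p,q)$, so it is one of the decreasing arcs, and $x'_{ps}=0$. It therefore attains the minimum in the ratio test.

b) *The strong form of convergence in [6] is recovered.* Apply (1) to $T_r$ and to $T_\rho$, using the degrees found in the Remark and $R_\rho=0$. This gives
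$$R_r=c(T_r)-c(T_\rho).$$
A degenerate pivot leaves $c(T_\rho)$ unchanged, so each $R_r$ changes by $0$ or $-\delta$. A nondegenerate pivot lowers $c(T_\rho)$ by $\delta$, so each $R_r$ changes by $0$ or $+\delta$.

Each destination $j$ lies on an arc $(i,j)$ common to $T$ and $T'$: take any of its arcs in $T$ if $j=q$, and any of its arcs in $T'$ otherwise. Then $R_i+K_j$ is unchanged. The destination potentials that change thus move opposite to the origin potentials.

c) *Integer costs give a bound for each origin.* Suppose all costs, including those of any artificial arcs, are integers in an interval of length $\Delta$. Each $c(T_r)$ is then an integer in a fixed interval of length $n\Delta$. By the Lemma, each origin supplies the entering arc at most $n\Delta$ times, and there are at most $n^2\Delta$ pivots in all. Cost-dependent bounds are already known from perturbation, and polynomial bounds hold for particular entering rules [2, 12].

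## 5. COMPARISON WITH EARLIER PROOFS

### 5.1 Proofs by Node Potentials

The proof in [6] sorts entering arcs into downward, upward and cross arcs, and decides which of them give degenerate pivots. It checks that the AP structure survives. It then locates the subtree cut off by the leaving arc and finds the sign of the potential change there. Finally, it combines two measures of progress, one for each kind of pivot.

The usual treatment of strongly feasible trees [1, 7, 10] likewise needs an invariance argument, the position of the leaving arc in a degenerate pivot, and a potential update. In Section 3 the degree count proves invariance, and the same count gives termination through (2). The other steps disappear.

### 5.2 Proofs by Perturbation

Orlin [12] showed that leaving rules of this family are equivalent to Dantzig's lexicographic rule; see also [2]. For assignments, a suitable nondegenerate problem has demand $n$ at every destination, supply $1$ at $\rho$, and supply $n+1$ at every other origin. It belongs to a class of transportation problems studied by Balinski [3] and by Balinski and Rispoli [5]. The vertices of such a problem are the trees with prescribed origin degrees, and its edges are the exchanges at an origin. An explicit statement is [8, Lemma 4.1].

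This is the closest earlier argument. For an AP basis, the Remark shows that the incidence vectors of the sets $T_r$ add up to the basic solution of this transportation problem. Thus $\Phi$ equals its objective value, and is not a new measure of progress.

The saving lies in the proof that $\Phi$ falls. The perturbation argument must set up the second problem, show that AP bases carry strictly positive flows in it, and match its pivots with the AB exchanges. Only then can it apply the cost formula for a nondegenerate pivot. Here positivity is replaced by the observation that every arc at an origin root is an O-D link, and there are no pivots to match.

### 5.3 Sources and Scope

The ingredients are known. Identity (1) and the final duality argument are classical. Describing assignment bases by their degrees on one side is the idea of Balinski's signatures [4]. The sets $T_r$ and their degrees appear as "maximal topes" in the work of Loho and Smith on matching fields [11, Proposition 2.9]. Caracciolo, Sicuro and Sportiello [9] use a related average of matchings in a tree to obtain an optimal transportation plan.

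The contribution of this paper is to apply the degree count to an AB pivot from every root, so that one lemma gives both feasibility and termination. I have not found this argument in the literature. It is given for assignment problems, the full setting of the theorem in [6]. The proofs in [10, 12] also cover general networks, for which no simplification is claimed here.
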